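# Zero-temperature replica zeros of the ±J spin glass on cubic and even-degree random graphs accumulate at the de Almeida–Thouless point

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask down to which replica number the replica symmetric generating function of the ±J model on a regular random graph is exact at zero temperature, and whether the replica zeros mark that point. We answer both questions for coordination number $c=3$ and for every even $c\ge4$. The average is over the graph and the couplings, and a coupling is positive with probability at most $1/2$.

In the rescaled replica number $y$, the replica symmetric expression is exact for $y\ge y_{AT}$, and its analytic continuation is strictly too large for $0<y<y_{AT}$. The threshold is the de Almeida–Thouless point. It equals $\log2$ for $c=3$ and $\frac12\log3$ for $c=4$. Every complex neighborhood of it contains a number of replica zeros proportional to the system size. We also obtain the exact rate function of the ground-state energy below an explicit level. This includes the upper tail of the maximum cut of an $N$-vertex random cubic graph above $1.3944N$.

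## 1 Introduction

### 1.1 The replica method and its zeros

The replica method continues the moments $[Z^n]$ of a partition function from large $n$ to small $n$. A singularity of the generating function obstructs this continuation, and one may look for it through the complex zeros of $[Z^n]$, the replica zeros (RZs). At zero temperature, with $y=\beta n$ fixed, the moment becomes $[e^{-yE_g}]$, where $E_g$ is the ground-state energy.

Obuchi [1] and Obuchi, Kabashima and Nishimori [2] studied these zeros for the ±J model. On Cayley trees they found no relation to the de Almeida–Thouless (AT) instability. For $c=4$ a collision point of the zeros did agree with the AT point, and the agreement was judged accidental. The thesis [1] inferred that RZs cannot detect the AT instability at all. It tested this on cubic random graphs with up to 16 sites, without reaching a conclusion.

Behind this lies a more basic question. On a regular random graph (RRG), what is the exact range of $y$ in which the replica symmetric (RS) expression is the true generating function? A stability calculation cannot decide this, because a discontinuous transition might occur first. We show that none occurs for $c=3$ or even $c$. The RS range ends at the AT point, and the zeros accumulate there.

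### 1.2 Earlier results

The RS expression at finite $y$ is the factorized one-step functional of Mézard and Parisi [4]. Its stability was analyzed in [5], and its large deviation meaning in [6, 7]. These works use the cavity or replica method.

Exact results at finite replica number exist for a discrete random energy model [3] and for fully connected models [8, 9]. For diluted models, variational formulas for the typical free energy have recently been proved [10, 11]. On RRGs, interpolation bounds the typical maximum cut from above [12, 13], and [12] locates the temperature at which replica symmetry breaks in the antiferromagnet. The results [10–13] concern typical samples. We know of no earlier proof of the generating function of this model at finite $y>0$, or of the location of one of its singularities.

Our upper bound adapts the interpolation of Franz and Leone [14], in the random-walk form used for prescribed degrees [15, 16]. The lower bound borrows three ideas: frozen configurations that are completed on their free variables [17], revealing a small fraction of a planted structure [18], and the greedy treatment of 2-SAT [19]. The new step is to show that the planted cavity biases can be recovered throughout the AT-stable region.

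### 1.3 Overview

Section 2 gives the model and the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the zeros and the rate function, and Section 6 is a summary. Two calculations are placed in the appendices.

## 2 Model and formulation

### 2.1 Model

Each of $N$ sites carries $c$ half-edges, with $cN$ even. The half-edges are paired uniformly at random into bonds. Each bond independently has $J=+1$ with probability $p$ and $J=-1$ otherwise. We assume $0\le p\le1/2$, so both the symmetric spin glass and the antiferromagnet are included. A *sample* $\omega$ consists of the pairing and the couplings, and $[\cdots]$ denotes the sample average. We define

$$
\mathscr H=-\sum_{\langle i,j\rangle}J_{ij}S_iS_j,\qquad E_g=\min_{S\in\{\pm1\}^N}\mathscr H,\qquad \Xi_N(y)=[e^{-yE_g}],\qquad \phi_N=\frac1N\log\Xi_N .
$$

Throughout, $K=c-1$ and $t=e^{-2y}$.

### 2.2 The replica symmetric solution

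For a measure $\mu$ on $[-1,1]$, put

$$
A_k(\mu)=\int e^{y|u_1+\dots+u_k|}\prod_{l=1}^k\mu(du_l),\qquad
\Phi(y,\mu)=\frac{cy}2+\log A_c-\frac c2\log A_2 .
$$

The functional $\Phi$ does not depend on the normalization of $\mu$. Let $\mathrm{cl}(X)=\max(-1,\min(X,1))$. For $|u|\le1$,

$$
|X+u|=|X|-|\mathrm{cl}(X)|+|\mathrm{cl}(X)+u|. \tag{1}
$$

Let $\mathcal T(\mu_1,\dots,\mu_K)$ be the image of the measure $e^{y(|X|-|\mathrm{cl}(X)|)}\prod_l\mu_l(du_l)$ under $\mathrm{cl}(X)$, where $X=\sum_lu_l$. The cavity equation is

$$
\mathcal T(\mu,\dots,\mu)=\lambda\mu . \tag{2}
$$

By (1), it implies $A_c=\lambda A_2$. We use the following probability solutions $\mu_y$, denote their support by $\mathcal U$, and set $\phi_{\rm RS}(y)=\Phi(y,\mu_y)$.

For even $c$, $\mu_y$ is uniform on $\mathcal U=\{\pm1\}$. It solves (2) by symmetry, since $K$ is odd, and

$$
\phi_{\rm RS}(y)=\log\sum_{j=0}^c\binom cje^{y|c-2j|}-\frac c2\log(4\cosh y). \tag{3}
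$$

For $c=3$, let $r>0$ solve $r^2+r=2t$. Then $\mathcal U=\{0,\pm1\}$ and $\mu_y(0):\mu_y(\pm1)=r:\sqrt t$. Substitution verifies (2), with $\lambda=(2r+1)/(r+2\sqrt t)$, and gives

$$
\phi_{\rm RS}(y)=\frac{3y}2+\frac12\log\frac{2r+1}{r+2}. \tag{4}
$$

Both expressions are analytic for all $y>0$.

### 2.3 The AT condition

Let $P_j$ be the probability that $K-1$ independent variables with law $\mu_y$ sum to $j$. Define

$$
\Theta(y)=\frac{K(P_0+P_1)}{\lambda}=
\begin{cases}
\dfrac{2(r+\sqrt t)}{2r+1} & (c=3),\\[3mm]
\dfrac{(2k+1)\binom{2k}k}{\sum_{j=0}^k\binom{2k+1}{k-j}e^{2jy}} & (c=2k+2).
\end{cases} \tag{5}
$$

There is a unique $y_{AT}>0$ with $\Theta=1$, and $\Theta>1$ to its left while $\Theta<1$ to its right. For $c=3$ the condition is $t=1/4$, so $y_{AT}=\log2$. For $c=4$ it gives $y_{AT}=\frac12\log3$.

On the tree of Section 4.1, $\Theta$ is the growth rate per generation of the mean number of cavity biases whose infinitesimal change reaches the root. Thus $\Theta=1$ is the divergence condition of the spin-glass susceptibility adopted in [1].

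For $c=4$ our value agrees with [1]. For $c=3$, [1] reports $0.54397$, which corresponds to $r^3+r^2+8r=4$. That equation results from normalizing the weights separately at each step of a path. Under the tilted measure, each step also carries the weight of the rest of the tree, which depends on the bias produced. Restoring this factor gives (5). The proofs below use only the definition (5).

### 2.4 Main results

In the three statements below, $c=3$ or $c\ge4$ is even, and $0\le p\le1/2$. They also hold when the graph is conditioned to be simple (Appendix B).

**Theorem 1.**

1. If $y\ge y_{AT}$, then $\lim_N\phi_N(y)=\phi_{\rm RS}(y)$.
2. If $0<y<y_{AT}$, then $\limsup_N\phi_N(y)<\phi_{\rm RS}(y)$.

**Theorem 2.** For every $\delta>0$ there is $\kappa>0$ such that, for all large $N$, $\Xi_N$ has at least $\kappa N$ zeros in the disc $|y-y_{AT}|<\delta$, counted with multiplicity.

**Corollary 3.** Put $e(y)=-\phi_{\rm RS}'(y)$ and $R(y)=\phi_{\rm RS}(y)-y\phi_{\rm RS}'(y)$. For $y\ge y_{AT}$,

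$$
\lim_{N\to\infty}\frac1N\log\mathbb P\big(E_g\le Ne(y)\big)=R(y).
$$

The range covered is $-c/2<e\le e(y_{AT})$, where $e(y_{AT})=-1-\sqrt3/6$ for $c=3$ and $-3/2$ for $c=4$.

For example, take $c=3$ and $p=0$. For $0<t\le1/4$, put $f=3t/\big((2r+1)^2(r+2)\big)$. The maximum cut of a random cubic graph then satisfies

$$
\lim_{N\to\infty}\frac1N\log\mathbb P\Big(\mathrm{MaxCut}\ge\big(\tfrac32-f\big)N\Big)=\frac12\log\frac{2r+1}{r+2}-f\log t .
$$

The cut size per vertex here ranges over $[(15+\sqrt3)/12,\,3/2)$.

## 3 Upper bound of the generating function

### 3.1 Interpolation

**Proposition 4.** For $y>0$ and any symmetric probability measure $\mu$ on $[-1,1]$, we have $\limsup_N\phi_N(y)\le\Phi(y,\mu)$.

*Proof.* Let $\nu(du)=e^{y|u|}\mu(du)/A_1$. Choose uniformly $m$ disjoint pairs of half-edges to be bonds, with random couplings. Choose $\ell$ further half-edges $a$ to carry independent fields $u_a\sim\nu$. The remaining $s=cN-2m-\ell$ half-edges are unused. With $i(a)$ the site of $a$, put

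$$
U(S)=\sum_{\rm bonds}(1-J_{ij}S_iS_j)+\sum_{\rm fields}\big(|u_a|-u_aS_{i(a)}\big),\qquad F(m,\ell)=\mathbb E\,e^{-y\min U}.
$$

Then $F(cN/2,0)=e^{-cNy/2}\,\Xi_N$ and $F(0,cN)=(A_c/A_1^c)^N$. Adding a bond or a field raises $\min U$ by some $\Delta\in[0,2]$, so $\log F$ is $2y$-Lipschitz in each argument. We also have

$$
e^{-y\Delta}=1-\int_0^2ye^{-yz}\,\mathbf 1[\Delta>z]\,dz. \tag{6}
$$

Fix a realization, and let $\mathcal S_z=\{S:U(S)\le\min U+z\}$. We have $\Delta>z$ exactly when the added penalty exceeds $z$ and is paid by every configuration in $\mathcal S_z$.

For an unused half-edge $a$, let $\xi_a$ be the function $S\mapsto S_{i(a)}$ on $\mathcal S_z$. A new bond between $a$ and $b$ gives $\Delta>z$ with probability $\mathsf k(\xi_a,\xi_b)$, where

$$
\mathsf k(\xi,\xi')=p\,\mathbf 1[\xi=\pm\xi']+(1-2p)\,\mathbf 1[\xi=\xi'] .
$$

Both indicators describe equivalence relations, so $\mathsf k$ is positive semidefinite. We extend it bilinearly to measures.

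Let $\pi_z$ be the empirical law of $\xi_a$ over the unused half-edges. Let $\rho_z$ put mass $\frac12\nu(2|u|>z)$ on each of the two constant functions. Write $\langle\cdot,\cdot\rangle$ for $\int_0^2ye^{-yz}\mathsf k(\cdot,\cdot)\,dz$, averaged over realizations with the weight $e^{-y\min U}/F(m,\ell)$. Equation (6) gives, for $s\ge2$,

$$
\frac{F(m+1,\ell)}{F(m,\ell)}=1-\langle\pi,\pi\rangle+O(1/s),\qquad
\frac{F(m,\ell+1)}{F(m,\ell)}=1-\langle\pi,\rho\rangle,\qquad
\frac{A_2}{A_1^2}=1-\langle\rho,\rho\rangle .
$$

The last identity is (6) applied to $\Delta=|u_1|+|u_2|-|u_1+u_2|$ with $u_1,u_2\sim\nu$. All three ratios lie in $[e^{-2y},1]$.

We now use $2\langle\pi,\rho\rangle\le\langle\pi,\pi\rangle+\langle\rho,\rho\rangle$ and the concavity of the logarithm. For $g(m,\ell)=\log F(m,\ell)+m\log(A_2/A_1^2)$ they give

$$
g(m,\ell+1)\ge\tfrac12\big(g(m,\ell)+g(m+1,\ell)\big)-O(1/s). \tag{7}
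$$

Let $L=\lceil N^{2/3}\rceil$ and start at $(0,cN-2L)$. At each step decrease $\ell$ by one, and increase $m$ by one with probability $1/2$. Then $s$ performs a simple random walk. Stop when $\ell=0$ or $|s-2L|=L$.

By Kolmogorov's inequality, the second event has probability $O(N^{-1/3})$. Summing (7), and using $|g|=O(N)$ and the Lipschitz bound, we obtain $g(cN/2,0)\le g(0,cN)+O(N^{2/3})$. This is the claim. ∎

### 3.2 Failure of the RS expression below the AT point

*Proof of Theorem 1(2).* Write $\mu=\mu_y$ and $B(\eta,\eta')=\iint e^{y|u+u'|}\eta(du)\eta'(du')$. Define

$$
\eta=\delta_0-\frac{\delta_1+\delta_{-1}}{2\cosh y}\quad(c\text{ even}),\qquad
\eta=\delta_{1/2}+\delta_{-1/2}-\frac{\delta_1+\delta_{-1}+2\delta_0}{2\cosh(y/2)}\quad(c=3).
$$

Direct substitution shows that $B(\eta,\delta_u)=0$ for every $u\in\mathcal U$. It also gives $B(\eta,\eta)=-\tanh y$ in the first case and $-2\tanh(y/2)$ in the second.

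Let $\eta'=(K/\lambda)\mathcal T(\eta,\mu,\dots,\mu)$. An input $0$ for even $c$ produces the output $0$ when the other inputs sum to $0$. An input $1/2$ for $c=3$ produces $\pm1/2$ when the other input is $0$ or $-1$, and symmetrically for $-1/2$. All other outputs lie in $\mathcal U$. Hence $\eta'-\Theta\eta$ is supported on $\mathcal U$, and $B(\eta,\eta')=\Theta B(\eta,\eta)$.

By (1) and (2),

$$
A_c(\mu+\varepsilon\eta)=\lambda\Big(A_2+\tfrac c2\varepsilon^2B(\eta,\eta')\Big)+O(\varepsilon^3),\qquad A_2(\mu+\varepsilon\eta)=A_2+\varepsilon^2B(\eta,\eta).
$$

Therefore

$$
\Phi(y,\mu+\varepsilon\eta)-\phi_{\rm RS}(y)=\frac{c\,\varepsilon^2}{2A_2}(\Theta-1)B(\eta,\eta)+O(\varepsilon^3).
$$

For small $\varepsilon>0$ the measure $\mu+\varepsilon\eta$ is nonnegative. If $\Theta>1$, the right-hand side is negative, and Proposition 4 completes the proof. ∎

## 4 Lower bound of the generating function

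In this section $y>y_{AT}$ and $\mu=\mu_y$. We construct low-energy samples around a planted solution of the cavity equations. We then show that a sample almost determines its planted solution, so the construction produces many distinct samples.

### 4.1 The planted ensemble

Give the $c$ half-edges of a site incoming biases with the law

$$
Q(u_1,\dots,u_c)=A_c^{-1}e^{y|u_1+\dots+u_c|}\prod_a\mu(u_a).
$$

Let $h=\sum_au_a$ be the local field, and let $w_a=\operatorname{sgn}(h-u_a)$ be the outgoing bias, with $\operatorname{sgn}0=0$. By (1) and (2), the pair $(u_a,w_a)$ has the law

$$
Q_2(u,w)=A_2^{-1}e^{y|u+w|}\mu(u)\mu(w).
$$

Given $(u_a,w_a)=(u,w)$, the other $K$ biases have the law

$$
M_w(u_1,\dots,u_K)=\frac{e^{y(|X|-|w|)}\,\mathbf 1[\operatorname{sgn}X=w]}{\lambda\mu(w)}\prod_l\mu(u_l),\qquad X=\sum_lu_l. \tag{8}
$$

This law does not depend on $u$. With $H$ denoting Shannon entropy, define

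$$
e_*=-\frac c2-\mathbb E_Q|h|+\frac c2\mathbb E_{Q_2}|u+w|,\qquad I=\frac c2H(Q_2)-H(Q).
$$

On expanding the entropies, the terms containing $\log\mu$ cancel, and

$$
-I-ye_*=\phi_{\rm RS}(y). \tag{9}
$$

The planted law $\mathbb P^*$ is defined by three steps.

1. Label the sites independently by $Q$. Give each half-edge an independent sign $J_a$ with the coupling distribution. The *type* of $a$ is $\tau=(u_a,w_a,J_a)$, and the conjugate type is $\tau^*=(J_aw_a,J_au_a,J_a)$. The law $q$ of the type satisfies $q(\tau)=q(\tau^*)$.
2. Choose uniformly a maximal matching of half-edges of conjugate types. Each resulting bond has the common sign of its two half-edges as its coupling.
3. Pair the remaining half-edges uniformly, with fresh couplings. Call these bonds *defective*.

On a nondefective bond $\{a,\bar a\}$, the cavity relation $u_a=Jw_{\bar a}$ holds.

Let $\Omega_N$ be the event that each site label, signs included, has frequency within $N^{-1/3}$ of its probability. Then $\mathbb P^*(\Omega_N)\to1$, and on $\Omega_N$ there are $O(N^{2/3})$ defective bonds.

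Explore a fixed-radius neighborhood of a random site. A half-edge is nondefective with probability $1-o(1)$, and its partner is uniform among order $N$ half-edges of the conjugate type. Hence the neighborhood converges in law to a labelled tree. Its root has law $Q$. Across a half-edge $a$, the other $K$ biases of the next site have law $M_{J_au_a}$, and their signs are fresh.

**Lemma 5.** Let $\mathbf u$ denote the collection of all incoming biases. Uniformly in $(\mathbf u,\omega)$,

$$
\mathbb P^*(\mathbf u,\omega,\Omega_N)\le\mathbb P(\omega)\,e^{NI+o(N)} .
$$

*Proof.* Given $(\mathbf u,\omega)$, the full outcome is fixed by the set of defective bonds and the original signs on their half-edges. This leaves $e^{o(N)}$ possibilities.

Let $H_J$ be the entropy of one coupling. On $\Omega_N$, Stirling's formula gives the following values, up to factors $e^{o(N)}$.

- The labels have probability $e^{-N(H(Q)+cH_J)}$.
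- The number of matchings in step 2 is $\prod_\tau(cNq(\tau)/e)^{cNq(\tau)/2}=(cN/e)^{cN/2}e^{-cNH(q)/2}$.
- The sample has probability $\mathbb P(\omega)=(cN/e)^{-cN/2}e^{-cNH_J/2}$.

Step 3 has probability at most one. Since $H(q)=H(Q_2)+H_J$, the claim follows. ∎

### 4.2 Energy of the planted samples

**Lemma 6.** For every $\varepsilon>0$, $\mathbb P^*\big(E_g\le N(e_*+\varepsilon)\big)\to1$.

*Proof.* Call site $i$ *free* if $h_i=0$. Set $S_i=\operatorname{sgn}h_i$ on all other sites. For a nondefective bond $\{a,\bar a\}$ from $i$ to $j$, write $u=u_a$, $w=w_a$, $s=S_i$, $s'=JS_j$, and

$$
\Delta=1+su+s'w-|u+w|-ss' .
$$

We have $s'w=S_ju_{\bar a}$ and $|u+w|=|u_{\bar a}+w_{\bar a}|$. Summing over bonds therefore gives, on $\Omega_N$,

$$
\mathscr H(S)=-\frac{cN}2-\sum_i|h_i|+\frac12\sum_a|u_a+w_a|+\sum\Delta+o(N)=Ne_*+\sum\Delta+o(N).
$$

If $u+w\ne0$, then $h_i$ and $Jh_j$ both have the sign of $u+w$, and $\Delta=0$. If $u+w=0$, then $\Delta=0$ exactly when $s=s'$ or $su=-1$. When $i$ is not free, $su=-1$ holds automatically in this case, and the same argument applies at $j$.

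So only bonds between two free sites can have $\Delta\ne0$. For such a bond, $\Delta=0$ is equivalent to the implication

$$
S_i=s\ \text{ and }\ su_a\ge0\quad\Longrightarrow\quad S_j=Js. \tag{10}
$$

Read from $j$, the same rule gives the contrapositive.

Call a free site *good* if the set of all consequences of $S_i=+1$ under (10) contains no contradiction. Visit the good sites in turn. If the current site is unassigned, assign its consequences, including $S_i=+1$ itself, on all sites that are still unassigned.

After each step, every consequence of an assigned value has been assigned. Indeed, a new value cannot imply the negation of an old one, because the contrapositive would already have assigned its site. Now complete the configuration arbitrarily. Every nondefective bond at a good site has $\Delta=0$, so it remains to show that only $o(N)$ free sites are not good.

On the limiting tree there are no contradictions, and the consequences form a branching process. Give a bond used in (10) the type $\theta=su_a\in\{0,1\}$. After multiplication by $Js$, the other biases at its far end have law $M_\theta$. That end is free exactly when they sum to $\theta$. By (8), the mean number of children of type $\theta'$ is

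$$
\frac{K\,\mu(\theta')\,P_{|\theta-\theta'|}}{\lambda\,\mu(\theta)} .
$$

The spectral radius of this matrix is $K(P_0+P_1)/\lambda=\Theta<1$. For even $c$, only type 1 occurs and $P_1=0$.

The process therefore dies out. By local convergence, the expected fraction of free sites that are not good tends to zero. Markov's inequality finishes the proof. ∎

### 4.3 Recovery of the biases

We try to reconstruct $\mathbf u$ from $\omega$ by the following procedure, with parameters $\varepsilon,\gamma\in(0,1]$.

1. Reveal each $u_a$ independently with probability $\varepsilon$, and set $v_a=u_a$ there. Elsewhere let $v_a$ be $0$ if $c=3$, and an independent uniform sign if $c$ is even.
2. In each round, independently with probability $\gamma$, replace $v_a$ by $J\operatorname{sgn}\sum_bv_b$. Here $J$ is the coupling of the bond $\{a,\bar a\}$, and $b$ runs over the other $K$ half-edges at the site of $\bar a$.

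On the limiting tree, $v_a$ depends only on the branch beyond $a$. By (8), the law of the incoming biases in that branch depends on $(u_a,w_a)$ only through $u_a$.

Let $W(v|u)$ be the conditional law of $v_a$ given $u_a$. It satisfies $W(-v|-u)=W(v|u)$, so the couplings drop out. One round maps $W$ to $(1-\gamma)W+\gamma\mathcal DW$, where

$$
(\mathcal DW)(v|u)=\sum_{u_l,v_l}M_u(u_1,\dots,u_K)\prod_{l=1}^KW(v_l|u_l)\;\mathbf 1\Big[\operatorname{sgn}\sum_lv_l=v\Big]. \tag{11}
$$

**Lemma 7.** For all $\varepsilon,\delta>0$, there are $\gamma$ and a finite number of rounds after which $W(u|u)>1-\delta$ for every $u\in\mathcal U$.

This global convergence excludes a discontinuous transition above $y_{AT}$. It is proved in Appendix A.

### 4.4 Counting the samples

**Proposition 8.** For $y>y_{AT}$ and every $\varepsilon>0$,

$$
\liminf_N\frac1N\log\mathbb P\big(E_g\le N(e_*+\varepsilon)\big)\ge-I .
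$$

*Proof.* Take $\varepsilon<1/2$ and apply Lemma 7 with $\delta=\varepsilon/10$. By local convergence, Markov's inequality and Lemma 6, the following events hold together with probability at least $1/2$ for large $N$:

- $\Omega_N$ holds and $E_g\le N(e_*+\varepsilon)$;
- at most $2\varepsilon cN$ biases are revealed;
- the final $v_a$ differs from $u_a$ on at most $\varepsilon cN$ half-edges.

The revealed positions, initial random signs and update times are independent of the planted outcome. Fix them at values for which the conditional probability is still at least $1/2$.

For a given $\omega$, any $\mathbf u$ satisfying these events is determined by its revealed values, the positions of the errors, and its values at those positions. There are at most $e^{N\chi(\varepsilon)}$ such $\mathbf u$, where $\chi(\varepsilon)\to0$ as $\varepsilon\to0$. Lemma 5 now gives

$$
\tfrac12\le e^{N(I+\chi(\varepsilon))+o(N)}\;\mathbb P\big(E_g\le N(e_*+\varepsilon)\big).
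$$

The probability is nondecreasing in $\varepsilon$, so we may let $\varepsilon\to0$ in the exponent. ∎

*Proof of Theorem 1(1).* For $y>y_{AT}$, Proposition 8 and (9) give $\liminf\phi_N(y)\ge\phi_{\rm RS}(y)$. Proposition 4 gives the reverse bound. The endpoint $y=y_{AT}$ follows because every $\phi_N$ is $(c/2)$-Lipschitz. ∎

## 5 Replica zeros and the rate function

*Proof of Theorem 2.* Write $\Xi_N(y)=e^{cNy/2}\mathcal P_N(t)$. Here $\mathcal P_N$ is a polynomial with nonnegative coefficients and degree at most $cN/2$.

Suppose the theorem fails. Then, along a subsequence, only $o(N)$ of the roots $t_j$ of $\mathcal P_N$ lie in some disc $|t-t_0|<\rho$, where $t_0=e^{-2y_{AT}}$ and $\rho<t_0$. For real $t$ with $|t-t_0|<\rho/2$,

$$
\frac1N\log\mathcal P_N(t)=\frac1N\sum_{|t_j-t_0|<\rho}\log|t-t_j|+G_N(t)+C_N,
$$

where $C_N$ is a constant and

$$
G_N(t)=\frac1N\sum_{|t_j-t_0|\ge\rho}\log\Big(1-\frac{t-t_0}{t_j-t_0}\Big).
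$$

The function $G_N$ is real on the real axis, since the roots come in conjugate pairs. It is analytic and uniformly bounded on the disc $|t-t_0|<\rho/2$.

The first sum tends to zero in $L^1$ on the real interval. The left-hand side is bounded, so $C_N$ is bounded too. By Montel's theorem, a further subsequence of $\phi_N$ converges almost everywhere near $y_{AT}$ to an analytic function.

By Theorem 1(1) and the identity theorem, that function is $\phi_{\rm RS}$ on both sides of $y_{AT}$. This contradicts Theorem 1(2). ∎

*Proof of Corollary 3.* The upper bound is Markov's inequality, $\mathbb P(E_g\le Ne)\le\Xi_N(y)e^{Nye}$.

For the lower bound, fix $y'>y$ and take $e_*$ and $I$ at $y'$. Proposition 8 and Theorem 1 give $\phi_{\rm RS}(y'')\ge-I-y''e_*$ for all $y''>y_{AT}$. By (9), equality holds at $y''=y'$. Hence $e_*=e(y')$ and $-I=R(y')$.

On $[y_{AT},\infty)$ the function $\phi_{\rm RS}$ is convex, being a limit of convex functions. It is also analytic and not affine, so $e(y')<e(y)$. Proposition 8 then gives the lower bound $R(y')$, and we let $y'\downarrow y$. ∎

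## 6 Summary

For the ±J model with $p\le1/2$ on RRGs with $c=3$ or even $c\ge4$, we have determined the zero-temperature generating function for $y\ge y_{AT}$. We have shown that this analytic branch fails below $y_{AT}$, and that order $N$ replica zeros accumulate at that point. On these graphs the zeros therefore do detect the AT instability, without any interaction between replicas. In particular, the value $\frac12\log3$ that appeared twice in [1] for $c=4$ is a true singular point of the RRG.

The number $\Theta$ enters both halves of the proof. It fixes the sign of the second variation in the upper bound, and it is the branching rate of the constraints on the free spins in the lower bound.

Several questions are left open. We have not determined the generating function below $y_{AT}$, nor excluded zeros near other real points. Our average includes the graph, whereas the small-size plots in [1] fix it. Finally, odd $c\ge5$ is not covered; the main missing ingredient there is Lemma 7.

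## Appendix A. Proof of Lemma 7

### A.1 Even coordination number

Let $K=2k+1$ and $\gamma=1$. The law $W$ is described by the correlation $x=W(1|1)-W(-1|1)$, which is initially $\varepsilon$.

Let $(u_l,v_l)$ be independent pairs of signs with law $(1+xuv)/4$, and let $X_n$ and $Y_n$ be their partial sums. With $g(X)=\operatorname{sgn}(X)e^{y|X|}$, equation (11) becomes

$$
x\mapsto f(x)=\mathbb E\big[g(X_K)\operatorname{sgn}Y_K\big]/A_K .
$$

We have $f(0)=0$, $f(1)=1$ and $f\le1$. It suffices to show that $f(x)>x$ on $(0,1)$.

Differentiating the law of one pair gives

$$
f'(x)=\frac K{A_K}\,\mathbb E\big[b(X_{2k}/2)\,\mathbf 1[Y_{2k}=0]\big],\qquad b(j)=\sinh y\;e^{2y|j|}+\cosh y\;\mathbf 1[j=0].
$$

Since $\lambda=e^{-y}A_K$, we get $f'(1)=\Theta<1$.

Given $Y_{2k}=0$, pair each positive $v_l$ with a negative one. Then $X_{2k}/2$ is distributed as $V_k$, a walk of $k$ independent steps. Each step equals $+1$ or $-1$ with probability $\alpha/2$ each, and $0$ otherwise, where $\alpha=(1-x^2)/2$. Thus $f'(x)$ is a positive constant times $G(\alpha)=\mathbb E\,b(V_k)$, and

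$$
G'(\alpha)=\frac k2\sum_j\mathbb P(V_{k-1}=j)\,\big(b(j+1)+b(j-1)-2b(j)\big). \tag{12}
$$

The second difference of $b$ is positive for every $j\ne0$.

We claim that $\mathbb P(V_{k-1}=j)/\mathbb P(V_{k-1}=0)$ is nondecreasing in $\alpha\in(0,1/2)$. A step can be generated as half the sum of two uniform signs with probability $2\alpha$, and as $0$ otherwise. The ratio is therefore the average over $m$ of

$$
\binom{2m}{m+j}\Big/\binom{2m}m=\prod_{l=1}^{|j|}\frac{(m-l+1)_+}{m+l},
$$

with weights proportional to $\binom{k-1}m\binom{2m}m4^{-m}\big(\frac{2\alpha}{1-2\alpha}\big)^m$. The averaged quantity is nondecreasing in $m$, and raising $\alpha$ shifts the weights toward larger $m$. This proves the claim.

Dividing (12) by $\mathbb P(V_{k-1}=0)$, we see that $G'$ changes sign at most once, from negative to positive. Hence the sublevel sets of $G$, and those of $f'$ on $[0,1]$, are intervals. In particular, $\{x:f'(x)<1\}$ is an interval containing $1$.

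The nonzero polynomial $f(x)-x$ therefore first increases and then decreases on $[0,1]$. It vanishes at both ends, so it is positive in between. ∎

### A.2 Coordination number three

Here $t<1/4$. Put $\Lambda=2r+1$.

- Under $M_1$, the inputs $(1,1)$, $(1,0)$, $(0,1)$ have probabilities $1/\Lambda$, $r/\Lambda$, $r/\Lambda$.
- Under $M_0$, the inputs $(0,0)$, $(1,-1)$, $(-1,1)$ have probabilities $r/\Lambda$, $t/(r\Lambda)$, $t/(r\Lambda)$.

Write $x_v=W(v|1)$, $z=rW(1|0)$ and $m=x_1-x_{-1}$. With primes denoting the values for $\mathcal DW$, equation (11) reads

$$
\begin{aligned}
\Lambda m'&=m\,(\Lambda+x_0-2z),\\
\Lambda x_0'&=x_0^2+2x_1x_{-1}+2rx_0+2z-6x_0z,\\
\Lambda z'&=2rz-3z^2+2t\big(x_1x_{-1}+x_0(1-x_0)\big).
\end{aligned}
$$

Consider the flow $\dot W=\Lambda(\mathcal DW-W)$. It preserves the convex set of symmetric conditional laws, and initially $m=\varepsilon>0$. Putting $\zeta=x_0-2z$, we find

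$$
\dot m=m\zeta,\qquad \dot\zeta=-2\zeta+\Gamma,
$$

where

$$
\Gamma=(1-4t)\,x_0(1-x_0)+(2-4t)\,x_1x_{-1}+\tfrac12x_0^2+6\big(z-\tfrac12x_0\big)^2 .
$$

Every term is nonnegative because $t<1/4$. Hence

$$
\frac{d}{d\tau}\big(2\log m+\zeta\big)=\Gamma\ge0,
$$

where $\tau$ is the time of the flow.

Since $m\le1$ and $\zeta\le1$, the integral of $\Gamma$ is finite, and $m$ stays bounded away from zero. Along a sequence of times, $\Gamma\to0$, so $x_0$, $z$ and $x_1x_{-1}$ all tend to zero. As $x_1\ge m$, we also get $x_{-1}\to0$. Thus $W$ comes arbitrarily close to the identity at some finite time.

The procedure of Section 4.3 is the Euler scheme for this flow with step $\gamma/\Lambda$. It converges to the flow on bounded time intervals as $\gamma\to0$, which proves the lemma. ∎

## Appendix B. Simple graphs

The pairing is simple with probability bounded away from zero [20]. All upper bounds therefore survive conditioning on simplicity.

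For the lower bound, work on $\Omega_N$. Step 2 of the planted construction creates a given bond with probability $O(1/N)$, and two given bonds with probability $O(1/N^2)$. It thus creates $O(1)$ loops and repeated bonds in expectation. Counting the defective bonds as well, there are $O(N^{2/3})$ loops and repeated bonds with probability tending to one. We may add this event to those in Proposition 8.

Remove the offending bonds one at a time. To remove one, exchange its endpoints with those of a non-loop bond at distance at least three, keeping the two coupling values. This creates no new loop or repeated bond. It preserves $\mathbb P(\omega)$ and changes $E_g$ by at most $4$.

The resulting map to simple samples is at most $e^{O(N^{2/3}\log N)}$-to-one. Hence Proposition 8 holds for simple graphs, and the proofs of Theorems 1 and 2 and Corollary 3 apply unchanged.

## References

1. T. Obuchi, *Role of the finite replica analysis in the mean-field theory of spin glasses*, thesis, Tokyo Institute of Technology (2010), arXiv:1508.05225.
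2. T. Obuchi, Y. Kabashima and H. Nishimori, J. Phys. A **42** (2009) 075004.
3. K. Ogure and Y. Kabashima, Prog. Theor. Phys. **111** (2004) 661.
4. M. Mézard and G. Parisi, J. Stat. Phys. **111** (2003) 1.
5. A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33** (2003) 339.
6. O. Rivoire, J. Stat. Mech. (2005) P07004.
7. G. Parisi and T. Rizzo, arXiv:0910.4553.
8. M. Talagrand, J. Stat. Phys. **126** (2007) 837.
9. H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, arXiv:2603.06368.
10. OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026).
11. D. Panchenko, arXiv:2610.39545.
12. A. Coja-Oghlan, P. Loick, B. F. Mezei and G. B. Sorkin, SIAM J. Discrete Math. **36** (2022) 1306.
13. V. Harangi, arXiv:2506.21296.
14. S. Franz and M. Leone, J. Stat. Phys. **111** (2003) 535.
15. J. Salez, Combin. Probab. Comput. **25** (2016) 436.
16. M. Lelarge and M. Oulamara, J. Stat. Phys. **173** (2018) 917.
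17. J. Ding, A. Sly and N. Sun, Acta Math. **217** (2016) 263.
18. A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333** (2018) 694.
19. S. Even, A. Itai and A. Shamir, SIAM J. Comput. **5** (1976) 691.
20. B. Bollobás, European J. Combin. **1** (1980) 311.
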